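# Negative Momentum for Constrained Game Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating gradient steps with negative momentum converge linearly on bilinear games, and were recently shown to converge on smooth convex-concave games. Both results concern unconstrained players. In this paper, we allow arbitrary convex constraints and convex regularizers. For bilinear couplings and non-positive momenta with $\beta_1+\beta_2\le-1/2$, we prove that the proximal method converges on every such game exactly when $\eta^2\sigma_{\max}^2(A)<4(1+\beta_1)(1+\beta_2)$. Constraints therefore cost nothing in step-size. The last iterate has residual $O(1/\sqrt t)$, and it converges linearly on matrix games and linear programs. Next, we prove the same general rates for smooth convex-concave couplings with a small constant step-size, and show that they hold if and only if $\frac{\beta_1}{1-\beta_1}+\frac{\beta_2}{1-\beta_2}<0$.

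## 1 INTRODUCTION

In many games, the players cannot move freely. Mixed strategies lie in a simplex, Lagrange multipliers lie in a cone, and adversarial perturbations lie in a ball. Gradient methods enforce these restrictions with a projection, which makes the dynamics non-linear even when the payoff is bilinear.

Negative momentum is one of the simplest ways to stabilize gradient play. Gidel et al. (2019, Thm. 6) proved that on an unconstrained bilinear game with matrix $A$, alternating steps with momenta $(\beta_1,\beta_2)=(-\frac12,0)$ and step-size $\eta\le1/\sigma_{\max}(A)$ reduce the squared distance to the equilibria at the rate $(1-\eta^2\sigma_{\min}^2(A)/16)^t$. Zhang and Yu (2020) found all convergent parameters for this linear system, and left the constrained case open. Shugart, Wang and Altschuler (2026) proved convergence for smooth convex-concave payoffs, again without constraints.

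We extend this theory to arbitrary convex constraints and regularizers. Our contributions are the following:

- We determine in §4 the exact step-size threshold for constrained bilinear games, for all non-positive momenta whose sum is at most $-\frac12$. Below it, the last iterate converges, and it does so linearly on every polyhedral game. Rock-paper-scissors shows that the hypothesis on the sum cannot be dropped.
- We determine in §5 exactly which momentum pairs give our guarantees on all constrained smooth convex-concave games.
- We show in both settings that, under an error bound, restarting from the average iterate reduces the dependence on the condition number from quadratic to linear.

| | Coupling | Constraints | Momenta | Step-size | Guarantee |
|---|---|---|---|---|---|
| Gidel et al. | bilinear | none | $(-\frac12,0)$ | $\eta\sigma_{\max}\le1$ | linear |
| Zhang and Yu | bilinear | none | exact region | exact range | linear |
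| Shugart et al. | convex-concave | none | $(-\frac12,-\frac12)$ | $\eta L=\frac15$ | best iterate; linear if strongly convex-concave |
| **Thm. 1** | bilinear | any convex | $\beta_i\le0$, sum $\le-\frac12$ | exact range | last iterate; linear under an error bound |
| **Thm. 2** | convex-concave | any convex | exact region | $\eta L\le$ constant | last iterate; linear under an error bound |

**Outline.** §2 introduces the method and the guarantees we prove. §3 reduces them to polynomial inequalities in one variable. §4 and §5 solve these inequalities for bilinear and general couplings, and §6 discusses earlier work. The lemmas are in §A and the remaining proofs are in §B.

## 2 BACKGROUND

**Notation.** Norms are Euclidean. The largest and the smallest positive singular values of $A$ are $\sigma_{\max}(A)$ and $\sigma_{\min}(A)$. The joint strategy is $\omega=(\theta,\varphi)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$.

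**Constrained games.** We consider
$$\min_\theta\max_\varphi\ \mathcal L(\theta,\varphi):=g(\theta)+f(\theta,\varphi)-h(\varphi).\tag{1}$$
The coupling $f$ is convex in $\theta$, concave in $\varphi$, and has an $L$-Lipschitz gradient on the whole space. The functions $g,h$ are proper, closed and convex, so they may include indicators of constraint sets. We call the game *bilinear* if $f=\theta^\top A\varphi$. In that case $L=\sigma_{\max}(A)$, and linear terms are placed in $g$ and $h$.

The vector field of the game is
$$V(\omega):=\big(\nabla_\theta f(\omega)+\partial g(\theta)\big)\times\big(-\nabla_\varphi f(\omega)+\partial h(\varphi)\big).$$
It is maximal monotone (Rockafellar, 1970). In particular, its graph is closed and its resolvents are everywhere defined and non-expansive. We assume that the set of equilibria $\Omega^*:=V^{-1}(0)$ is non-empty.

The *residual* $\operatorname{res}(\omega):=\operatorname{dist}(0,V(\omega))$ generalizes the gradient norm. On a bounded domain, the duality gap is at most the residual times the diameter.

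**Alternating method with momentum.** Let $\beta_1,\beta_2\in(-1,1)$ and $\eta>0$. Starting from $\omega_{-1}=\omega_0$, the method is
$$\begin{aligned}\theta_{t+1}&=\operatorname{prox}_{\eta g}\big(\theta_t-\eta\nabla_\theta f(\theta_t,\varphi_t)+\beta_1(\theta_t-\theta_{t-1})\big),\\ \varphi_{t+1}&=\operatorname{prox}_{\eta h}\big(\varphi_t+\eta\nabla_\varphi f(\theta_{t+1},\varphi_t)+\beta_2(\varphi_t-\varphi_{t-1})\big).\end{aligned}\tag{2}$$
For an indicator function, the proximal map is the projection. We write $\Delta_t:=\operatorname{dist}(\omega_t,\Omega^*)^2$. Two different step-sizes $\eta_1,\eta_2$ reduce to (2) by rescaling the variables. In our conditions for bilinear games, $\eta^2$ then becomes $\eta_1\eta_2$.

**Error bounds.** Under constraints, the role of $\sigma_{\min}(A)$ is played by a constant $\sigma>0$ such that
$$\operatorname{res}(\omega)\ge\sigma\operatorname{dist}(\omega,\Omega^*).\tag{3}$$
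An unconstrained bilinear game satisfies (3) everywhere with $\sigma=\sigma_{\min}(A)$.

Suppose the game is bilinear and $g,h$ are polyhedral, as in matrix games and linear programs. The graph of $V$ is then a finite union of polyhedra. For such maps, Robinson (1981) gives $\lambda,\epsilon>0$ such that $\operatorname{dist}(\omega,\Omega^*)\le\lambda\operatorname{res}(\omega)$ whenever $\operatorname{res}(\omega)\le\epsilon$. Hence, for every $R>0$, (3) holds within distance $R$ of $\Omega^*$ with $\sigma=\min\{1/\lambda,\epsilon/R\}$.

**Guarantees.** We prove the following statements, with constants $0<c<1<C$, for every $\omega_0$ and every $t\ge1$.

- **(G1)** The iterates converge to an equilibrium, $\Delta_t\le C\Delta_0$, and $\eta^2\sum_{j\ge1}\operatorname{res}(\omega_j)^2\le C\Delta_0$.
- **(G2)** If (3) holds with $\sigma\le1/\eta$ on $\{\operatorname{dist}(\cdot,\Omega^*)^2\le C\Delta_0\}$, then $\Delta_t\le C(1-c\,\eta^2\sigma^2)^t\Delta_0$.
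- **(G3)** Under the same hypothesis, $\bar\omega_t:=\frac1t\sum_{j=1}^t\omega_j$ satisfies $\operatorname{dist}(\bar\omega_t,\Omega^*)^2\le C\Delta_0/(\eta\sigma t)$.
- **(G4)** If $\mathcal L$ is $\mu$-strongly convex in $\theta$ and $\mu$-strongly concave in $\varphi$, with $0<\mu\le1/\eta$, then $\Delta_t\le C(1-c\,\eta\mu)^t\Delta_0$.
- **(G5)** With no further hypothesis, $\operatorname{res}(\omega_t)^2\le C\Delta_0/(\eta^2t)$.

We say that a guarantee holds *uniformly for $\eta L\le\ell$* if $c$ and $C$ depend only on $\beta_1,\beta_2,\ell$. They are then independent of the dimensions and of the constraints.

By (G3), restarting from the average every $\lceil2C/(\eta\sigma)\rceil$ steps halves the squared distance. For $\eta$ of order $1/L$, relative accuracy $\varepsilon$ then takes $O((L/\sigma)\log\frac1\varepsilon)$ steps, compared with $O((L/\sigma)^2\log\frac1\varepsilon)$ in (G2).

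## 3 A CRITERION FOR THE STEP-SIZE

A projection has no fixed Jacobian, so we replace eigenvalue computations by an energy argument. We test the first player's update against $\theta_t-a_1(\theta_{t+1}-\theta_t)$, and the second player's update against the analogous point with weight $a_2$. For positive weights, the regularizers contribute terms that telescope or have a favorable sign. When $a_1+a_2=1$, the leading coupling terms cancel. Negative momentum has to absorb what remains.

Given $a_1,a_2\in(0,1)$ with $a_1+a_2=1$, define on $[0,2]$
$$\begin{aligned}r_i(u)&:=1-3\beta_i-2a_i(1-\beta_i)+2(a_i+\beta_i-4a_i\beta_i)u+4a_i\beta_iu^2,\\ k(u)&:=u+(a_1-a_2)^2(2-u).\end{aligned}\tag{4}$$
Here $u$ indexes a frequency, $r_i$ measures the dissipation of player $i$, and $k$ measures the remaining coupling.

**Proposition 1.** *Let $\ell>0$, and suppose that the weights can be chosen so that $r_1,r_2>0$ on $[0,2]$.*

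*(i) If moreover $\ell^2k<2r_1r_2$ on $[0,2]$, then (G1)–(G5) hold for bilinear games, uniformly for $\eta L\le\ell$.*

*(ii) If moreover $(2+a_i)\ell<\min_{[0,2]}r_i$ for $i=1,2$, then (G1)–(G4) hold for all games (1), uniformly for $\eta L\le\ell$. So does (G5), provided $\ell$ is below a positive constant depending only on the momenta and the weights.*

The matching obstructions already appear in one dimension. They involve the quantity
$$\tau:=\frac{\beta_1}{1-\beta_1}+\frac{\beta_2}{1-\beta_2}.$$

**Proposition 2.** *Run (2) on the unconstrained scalar game $\sigma\theta\varphi$ from $\omega_0=(0,1)$, and let $s=\eta\sigma>0$.*

*(i) If $s^2\ge4(1+\beta_1)(1+\beta_2)$, the iterates do not converge.*

*(ii) As $s\to0$,*
$$\limsup_{t\to\infty}\Delta_t^{1/t}\ge1+\frac{\tau s^2}{(1-\beta_1)(1-\beta_2)}-O(s^3).$$

Prop. 2 is a spectral computation of the kind carried out by Gidel et al. (2019) and Zhang and Yu (2020). We include it only to show that our positive results are sharp. In particular, the order $\eta^2\sigma^2$ in (G2) cannot be improved.

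## 4 CONSTRAINED BILINEAR GAMES

With enough negative momentum, the sufficient condition of Prop. 1 meets the necessary condition of Prop. 2.

**Theorem 1.** *Let $\beta_1,\beta_2\in(-1,0]$ satisfy $\beta_1+\beta_2\le-\frac12$, and let $\ell>0$ satisfy*
$$\ell^2<4(1+\beta_1)(1+\beta_2).\tag{5}$$
*Then (G1)–(G5) hold for all bilinear games, with arbitrary proper closed convex $g$ and $h$, uniformly for $\eta\sigma_{\max}(A)\le\ell$. If (5) fails, there is a bilinear game with $\eta\sigma_{\max}(A)=\ell$ on which the iterates do not converge.*

For $(\beta_1,\beta_2)=(-\frac12,0)$, the admissible range is $\eta\sigma_{\max}(A)<\sqrt2$. Taking $\ell=1$ and linear $g,h$, (G2) recovers the linear rate of Gidel et al., with an absolute constant $c$ in place of their $1/16$. Thm. 1 shows that the same parameters converge under any convex constraints, and linearly on every matrix game and every solvable linear program. The equilibrium need not be unique or interior.

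For unconstrained games, the restarted complexity is $O\big(\frac{\sigma_{\max}(A)}{\sigma_{\min}(A)}\log\frac1\varepsilon\big)$. This is the optimal order for first-order methods (see Azizian et al., 2020).

One might expect a projection never to destroy convergence. For weak momentum this is false.

**Proposition 3.** *Let $\beta_1=\beta_2=-\frac1{20}$ and $\eta=\frac{21}{20}$. For rock-paper-scissors, $\ell=\eta\sigma_{\max}(A)$ satisfies (5), yet the projected method can cycle forever through the pure strategies.*

## 5 SMOOTH CONVEX-CONCAVE GAMES

For general couplings, the sign of $\tau$ decides whether the guarantees hold.

**Theorem 2.** *Let $\beta_1,\beta_2\in(-1,1)$. There exists $\ell>0$ such that (G1)–(G5) hold for all games (1), uniformly for $\eta L\le\ell$, if and only if*
$$\frac{\beta_1}{1-\beta_1}+\frac{\beta_2}{1-\beta_2}<0.$$
*For $\beta_1=\beta_2=\beta<0$, the guarantees (G1)–(G4) hold for every $\ell<\frac45\min\{|\beta|,1-|\beta|\}$.*

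At $\beta=-\frac12$, the explicit range is $\eta L<\frac25$, which contains the step-size $\eta L=\frac15$ of Shugart et al. (2026). Up to constants, their two theorems are the cases $g=h=0$ of the summability bound in (G1) and of (G4).

Only one player needs negative momentum. For example, $\beta_1=-\frac12$ allows every $\beta_2\in(-1,\frac14)$.

## 6 RELATED WORK

**Negative momentum.** The closest results are those of Gidel et al. (2019), Zhang and Yu (2020) and Shugart et al. (2026), described above. The last of these also reports numerical evidence for a larger parameter region in unconstrained games. Zhang and Wang (2021) show that negative momentum with simultaneous steps is suboptimal on strongly convex-concave games. Fang et al. (2025) treat simplex constraints with a different method, which keeps a restarted buffer of momenta in the dual space. Their analysis uses the entropy regularizer and a long buffer.

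**Constrained games.** Without momentum, (2) is the Arrow–Hurwicz method. Its iterates need not converge (He et al., 2022), although their averages converge at rate $O(1/t)$ on matrix games (Nan et al., 2026). Convergence of the iterates can be restored by extrapolation (Chambolle and Pock, 2011), or by centering the proximal step at an exponential average of all past iterates (Malitsky, 2020; Chang and Yang, 2021). For the extragradient and optimistic methods, analogues of (G2) are due to Tseng (1995) and Wei et al. (2021), and analogues of (G5) to Cai et al. (2022). Our contribution is that the heavy-ball update (2) has these properties, over sharp parameter ranges.

**Proof techniques.** Our test sequences are multipliers in the sense of Zames and Falb (1968). Lessard et al. (2016) brought such multipliers to optimization, and Zhang et al. (2021) applied them to games. The exponential average in Lemma 3 resembles the one in Malitsky's method, but here it appears only in the analysis. Convexity and concavity inequalities at pairs $(\theta_i,\varphi_j)$ off the trajectory are also used by Lee et al. (2024) and Shugart et al. (2026). The idea of accelerating by restarting averages, which underlies (G3), is taken from Applegate et al. (2023) and Fercoq (2023).

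## 7 CONCLUSION

Alternating steps with negative momentum converge under arbitrary convex constraints. For bilinear games with non-positive momenta summing to at most $-\frac12$, they do so on the whole unconstrained step-size range. For smooth convex-concave games, the admissible momenta are those with $\tau<0$.

We have not optimized the constants $c$ and $C$. The largest step-size in Thm. 2 remains open. So does the bilinear threshold for weak momentum, where Prop. 3 shows that (5) is no longer sufficient.

## A LEMMAS AND DEFINITIONS

Multiplying $\mathcal L$ by $\eta$, we assume in §A and §B.1 that $\eta=1$ and that $\nabla f$ is $\ell$-Lipschitz. Constants $c,C>0$, and those implicit in $O(\cdot)$, may change from line to line. They depend only on $\beta_i,a_i,\ell$. "Case (i)" and "case (ii)" refer to the two settings of Prop. 1.

We use the following operators on sequences:
$$\mathsf Bx_t:=x_{t-1},\qquad \mathsf D:=I-\mathsf B,\qquad \mathsf H_i:=(I-\beta_i\mathsf B)\mathsf D,\qquad \mathsf M_i:=I+a_i\mathsf D.$$
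For finitely supported sequences, $\langle x,x'\rangle:=\sum_{t\in\mathbb Z}\langle x_t,x'_t\rangle$. The adjoint of $\mathsf M_i$ is $\mathsf M_i^*x_t=(1+a_i)x_t-a_ix_{t+1}$. We set $Q_i(x):=\langle\mathsf M_i\mathsf H_ix,x\rangle$.

Let $\delta_t=(d_t,e_t):=\omega_t-\omega_{t-1}$, so that $\delta_0=0$. For $t\ge1$, let
$$\rho_t:=\|\delta_t\|+\|\delta_{t-1}\|,\qquad G_t:=\nabla_\theta f(\theta_{t-1},\varphi_{t-1}),\qquad K_t:=-\nabla_\varphi f(\theta_t,\varphi_{t-1}).$$
The method (2) reads
$$\mathsf H_1\theta_t+G_t+p_t=0,\qquad\mathsf H_2\varphi_t+K_t+q_t=0\qquad(t\ge1),\tag{6}$$
with $p_t\in\partial g(\theta_t)$ and $q_t\in\partial h(\varphi_t)$. The vector $(\nabla_\theta f(\omega_t)+p_t,-\nabla_\varphi f(\omega_t)+q_t)$ belongs to $V(\omega_t)$, so (6) gives
$$\operatorname{res}(\omega_t)\le C\rho_t.\tag{7}$$

We also use three standard facts. First, integrating the gradient gives
$$|f(x,y)-f(x',y)-f(x,y')+f(x',y')|\le\ell\|x-x'\|\|y-y'\|.\tag{8}$$
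Second, a convex function $U$ with $\ell$-Lipschitz gradient satisfies
$$\tfrac1{2\ell}\|\nabla U(x')-\nabla U(x)\|^2\le U(x')-U(x)-\langle\nabla U(x),x'-x\rangle\le\tfrac\ell2\|x'-x\|^2.\tag{9}$$
Third, a non-negative function $\psi$ with $\Lambda$-Lipschitz gradient, convex or not, satisfies
$$\|\nabla\psi\|^2\le2\Lambda\psi.\tag{10}$$
This follows by taking one gradient step with step-size $1/\Lambda$.

The first lemma explains the polynomials (4).

**Lemma 1.** *For finitely supported sequences, $Q_i(x)\ge\frac12(\min_{[0,2]}r_i)\|\mathsf Dx\|^2$. In case (i), for $(i,j)=(1,2)$ and for $(i,j)=(2,1)$,*
$$Q_1(x)+Q_2(y)+\langle x,A(\mathsf M_i\mathsf B-\mathsf M_j^*)y\rangle\ge c\big(\|\mathsf Dx\|^2+\|\mathsf Dy\|^2\big).$$

*Proof.* Let $\hat x(z)=\sum_tx_tz^t$ for $|z|=1$, so that $\mathsf B$ acts as multiplication by $z$. Put $u=1-\Re z=\frac12|1-z|^2\in[0,2]$.

The real parts of $1-z$, $(1-z)z$ and $(1-z)z^2$ are $u$, $u(3-2u)$ and $u(5-10u+4u^2)$. Expanding gives
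$$\Re\big[(1+a_i-a_iz)(1-\beta_iz)(1-z)\big]=u\,r_i(u).$$
By Parseval's identity, $Q_i(x)=\frac12\int r_i(u)\|\widehat{\mathsf Dx}\|^2$, where the integral is the mean over the circle. This proves the first claim.

The symbol of $\mathsf M_i\mathsf B-\mathsf M_j^*$ is $(1-z)(a_iz+a_j\bar z-1)$. Since $a_1+a_2=1$,
$$|a_iz+a_j\bar z-1|^2=u^2+(a_1-a_2)^2u(2-u)=u\,k(u).$$
The symbol therefore has modulus $|1-z|^2\sqrt{k/2}$. With $X=\|\widehat{\mathsf Dx}\|$ and $Y=\|\widehat{\mathsf Dy}\|$, the left side of the second claim is at least
$$\int\Big(\tfrac12r_1X^2+\tfrac12r_2Y^2-\ell\sqrt{k/2}\,XY\Big).$$
The quadratic form in $(X,Y)$ is positive definite, because $r_i>0$ and $\ell^2k<2r_1r_2$. By compactness of $[0,2]$, it is uniformly positive definite. ∎

The second lemma is the energy estimate. We cut off the trajectory outside a time window. The final jump of the truncated sequence then controls the last iterate.

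**Lemma 2.** *Assume case (i) or (ii). Let $\xi\in V(\omega^\circ)$ and $\Gamma(\omega):=\mathcal L(\theta,\varphi^\circ)-\mathcal L(\theta^\circ,\varphi)$. For all $T>S\ge0$,*
$$c\Big(\|\omega_T-\omega^\circ\|^2+\sum_{t=S+1}^T\|\delta_t\|^2\Big)+\sum_{t=S+1}^T\Gamma(\omega_t)\le C\big(\|\omega_S-\omega^\circ\|^2+\|\delta_S\|^2+\|\xi\|^2\big).$$

*Proof.* Translate $\omega^\circ$ to $0$, move the linear part of $f$ at $0$ into $g$ and $h$, and subtract constants. The method, $V$ and $\Gamma$ are preserved, and a bilinear $f$ keeps its form. We now have $f(0)=g(0)=h(0)=0$, $\nabla f(0)=0$, and $\xi\in\partial g(0)\times\partial h(0)$.

Let $(x_t,y_t)=\omega_t$ for $S<t\le T$, and $(x_t,y_t)=0$ otherwise. Define
$$N^2:=\|\mathsf Dx\|^2+\|\mathsf Dy\|^2=\|\omega_{S+1}\|^2+\sum_{t=S+2}^T\|\delta_t\|^2+\|\omega_T\|^2,$$
$$P_t:=\mathsf H_1x_t+\nabla_\theta f(x_{t-1},y_{t-1}),\qquad P'_t:=\mathsf H_2y_t-\nabla_\varphi f(x_t,y_{t-1}).$$
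Let $W:=\|\omega_S\|+\|\delta_S\|+\|\xi\|$. We bound $\Sigma:=\langle P,\mathsf M_1^*x\rangle+\langle P',\mathsf M_2^*y\rangle$ from both sides.

*Upper bound.* Only the times $S<t\le T$ contribute to $\Sigma$. By (6), $(P_t,P'_t)=-(p_t,q_t)$ for $S+3\le t\le T$. At the first two times of the window, this equality holds up to $O(W)$, and the test vectors have norm $O(N)$.

The subgradient inequality gives
$$\langle p_t,\mathsf M_1^*x_t\rangle=\langle p_t,x_t\rangle+a_1\langle p_t,x_t-x_{t+1}\rangle\ge g(x_t)+a_1\big(g(x_t)-g(x_{t+1})\big).$$
Since $x_{T+1}=0$, the last terms sum to $a_1g(x_{S+1})\ge-\|\xi\|N$. The same argument applies to $h$. Hence
$$\Sigma\le-\sum_{t=S+1}^T\big(g(\theta_t)+h(\varphi_t)\big)+CWN.\tag{11}$$

*Lower bound.* We claim that
$$\Sigma\ge cN^2+\sum_t\big(f(x_t,0)-f(0,y_t)\big).\tag{12}$$
In case (i), the last sum is zero and $\Sigma=Q_1(x)+Q_2(y)+\langle x,A(\mathsf M_1\mathsf B-\mathsf M_2^*)y\rangle$, so Lemma 1 applies.

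In case (ii), apply (9) to $f(\cdot,y_{t-1})$ with base point $x_{t-1}$. We use the upper bound at $x_t$, and convexity at $x_{t+1}$ and at $0$:
$$\begin{aligned}\langle\nabla_\theta f(x_{t-1},y_{t-1}),\mathsf M_1^*x_t\rangle\ge{}&(1+a_1)f(x_t,y_{t-1})-a_1f(x_{t+1},y_{t-1})\\&-f(0,y_{t-1})-\tfrac{(1+a_1)\ell}2\|\mathsf Dx_t\|^2.\end{aligned}$$
The same argument for $-f(x_t,\cdot)$ with base point $y_{t-1}$ gives
$$\begin{aligned}-\langle\nabla_\varphi f(x_t,y_{t-1}),\mathsf M_2^*y_t\rangle\ge{}&-(1+a_2)f(x_t,y_t)+a_2f(x_t,y_{t+1})\\&+f(x_t,0)-\tfrac{(1+a_2)\ell}2\|\mathsf Dy_t\|^2.\end{aligned}$$
Sum over $t\in\mathbb Z$, and let $\Phi_j:=\sum_tf(x_{t+j},y_t)$, which is a finite sum. Since $a_1+a_2=1$, the first lines of the two right sides contribute
$$a_1(2\Phi_1-\Phi_0-\Phi_2)-a_2(2\Phi_0-\Phi_{-1}-\Phi_1).$$
Summing (8) shows that
$$|2\Phi_j-\Phi_{j-1}-\Phi_{j+1}|\le\ell\sum_t\|\mathsf Dx_{t+j}\|\|\mathsf Dy_t\|\le\tfrac\ell2N^2.$$
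Together with the first claim of Lemma 1, this gives (12) with $c=\frac12\min_i\big(\min r_i-(2+a_i)\ell\big)>0$.

Combining (11) and (12) yields $\frac c2N^2+\sum_{t=S+1}^T\Gamma(\omega_t)\le CW^2$. The lemma follows, since $\|\delta_{S+1}\|^2\le2N^2+2W^2$. ∎

For the last-iterate rate, we run a similar argument on the increments $\delta_t$, with $\mathsf M_i^{-1}$ in place of $\mathsf M_i^*$. The third lemma shows that the regularizers again have a favorable sign.

**Lemma 3.** *Let $T>S\ge1$ and $w_S=0$, and suppose $\mathsf M_1w_t=d_t$ for $S<t\le T$. Then $\sum_{t=S+1}^T\langle\mathsf Dp_t,w_t\rangle\ge0$. The same holds for the second player.*

*Proof.* Let $\tilde\theta_t:=\theta_t-a_1w_t$. Then $\tilde\theta_S=\theta_S$ and $\mathsf D\tilde\theta_t=w_t$, so
$$\tilde\theta_t=\frac{\theta_t+a_1\tilde\theta_{t-1}}{1+a_1}.$$
In particular, all these points lie in the domain of $g$.

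Let $g_t(x):=g(x)-g(\theta_t)-\langle p_t,x-\theta_t\rangle$. This function is convex, non-negative, and zero at $\theta_t$. On the domain of $g$, the difference $g_{t-1}-g_t$ is affine with slope $\mathsf Dp_t$. Therefore
$$\begin{aligned}a_1\langle\mathsf Dp_t,w_t\rangle=\langle\mathsf Dp_t,\theta_t-\tilde\theta_t\rangle&=g_{t-1}(\theta_t)-g_{t-1}(\tilde\theta_t)+g_t(\tilde\theta_t)\\&\ge g_t(\tilde\theta_t)-g_{t-1}(\tilde\theta_{t-1}).\end{aligned}$$
The inequality uses $g_{t-1}(\tilde\theta_t)\le g_{t-1}(\theta_t)+g_{t-1}(\tilde\theta_{t-1})$, which follows from convexity and non-negativity. The right side telescopes to $g_T(\tilde\theta_T)\ge0$. ∎

The fourth lemma is needed only for (G5) with non-bilinear couplings. The two players evaluate their gradients at different points, so monotonicity does not apply directly. We show that it survives up to second differences of the iterates and boundary terms.

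**Lemma 4.** *Let $T>S\ge1$ and $m:=\max_{S\le t\le T}\|\delta_t\|$. Define*
$$X:=\sum_{t=S+2}^T\big(\|\mathsf D^2G_t\|^2+\|\mathsf D^2K_t\|^2\big),\qquad Y:=\sum_{t=S+1}^T\|\mathsf D\delta_t\|^2.$$
*With constants depending only on $a_1,a_2$,*
$$J_0:=\sum_{t=S+1}^T\Big(\langle\mathsf DG_t,d_t-a_1\mathsf Dd_t\rangle+\langle\mathsf DK_t,e_t-a_2\mathsf De_t\rangle\Big)\ge\frac c\ell X-C\ell(Y+m^2).$$

*Proof.* To treat both players at once, we index by half-steps:
$$\zeta_{2t-1}:=\theta_t,\qquad\zeta_{2t}:=\varphi_t,\qquad F_{2t-1}:=-f(\theta_t,\cdot),\qquad F_{2t}:=f(\cdot,\varphi_t).$$
Each $F_n$ is convex, and $F_n(\zeta_j)=-F_j(\zeta_n)$ when $n-j$ is odd. Let $s_n:=\zeta_n-\zeta_{n-2}$ and $\gamma_n:=\nabla F_n(\zeta_{n-1})$, so that $\gamma_{2t-2}=G_t$ and $\gamma_{2t-1}=K_t$. Let $\alpha_n=a_1$ for even $n$ and $\alpha_n=a_2$ for odd $n$. With $\mathcal I:=\{2S,\dots,2T-1\}$,
$$J_0=\sum_{n\in\mathcal I}\langle\gamma_n-\gamma_{n-2},\ \alpha_ns_{n-1}+\alpha_{n+1}s_{n+1}\rangle,\qquad Y=\sum_{n\in\mathcal I}\|s_{n+1}-s_{n-1}\|^2.$$
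Define
$$\begin{aligned}U_n(x)&:=F_n(x)-F_n(\zeta_{n-1})-\langle\gamma_n,x-\zeta_{n-1}\rangle\ge0,\\ U_n^+&:=U_n(\zeta_{n+1}),\qquad U_n^-:=U_n(\zeta_{n-3}),\\ R_n&:=(F_n-F_{n-2})(\zeta_{n+1})-(F_n-F_{n-2})(\zeta_{n-1}).\end{aligned}$$

*Step 1: a lower bound on $J_0$.* The function $F_n-U_n$ is affine with slope $\gamma_n$. Also, the relation $F_n(\zeta_j)=-F_j(\zeta_n)$ gives
$$(F_n-F_{n-2})(\zeta_{n-1})-(F_n-F_{n-2})(\zeta_{n-3})=-R_{n-1}.$$
Hence
$$\langle\gamma_n-\gamma_{n-2},s_{n-1}\rangle=-R_{n-1}+U_n^-+U_{n-2}^+,\tag{13}$$
$$\langle\gamma_n-\gamma_{n-2},s_{n+1}\rangle=R_n-U_n^++U_{n-2}(\zeta_{n+1})-U_{n-2}^+.\tag{14}$$

Let $\chi_n:=\nabla U_{n-2}(\zeta_{n-1})$ and $\chi'_n:=\nabla U_{n-2}(\zeta_{n+1})-\chi_n$. Apply the lower bound in (9) to $U_{n-2}$ with base point $\zeta_{n-1}$, once at $\zeta_{n+1}$ and once at $\zeta_{n-3}$. At the latter point, $U_{n-2}$ and its gradient vanish. Adding the two inequalities gives
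$$\begin{aligned}U_{n-2}(\zeta_{n+1})&\ge2U_{n-2}^++\langle\chi_n,s_{n+1}-s_{n-1}\rangle+\tfrac1{2\ell}\big(\|\chi_n\|^2+\|\chi_n'\|^2\big)\\&\ge2U_{n-2}^++\tfrac1{2\ell}\|\chi'_n\|^2-\tfrac\ell2\|s_{n+1}-s_{n-1}\|^2.\end{aligned}$$

Insert this in (14), weight (13) by $\alpha_n$ and (14) by $\alpha_{n+1}$, and sum over $\mathcal I$. The terms $\alpha_{n+1}R_n-\alpha_nR_{n-1}$ and $\alpha_{n+1}(U_{n-2}^+-U_n^+)$ telescope. Apart from non-negative terms, they leave multiples of $R_{2S-1}$, $R_{2T-1}$, $U^+_{2T-2}$ and $U^+_{2T-1}$. Each of these is $O(\ell m^2)$ by (8) and (9). Thus
$$J_0\ge\min(a_1,a_2)\sum_{n\in\mathcal I}Z_n-C\ell(Y+m^2),\qquad Z_n:=U_n^-+U_{n-2}^++\tfrac1{2\ell}\|\chi'_n\|^2.\tag{15}$$

*Step 2: the $Z_n$ control $X$.* Fix $2S\le n\le2T-4$, and let $\bar\zeta:=(\zeta_{n+2}+\zeta_{n-2})/2$. Define $\bar F$ like $F_n$, with $\bar\zeta$ in place of $\zeta_n$. A player's loss is concave in the opponent's strategy, so
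$$\psi:=2\bar F-F_{n+2}-F_{n-2}$$
is non-negative everywhere. Its gradient is $4\ell$-Lipschitz. Moreover,
$$\psi(\zeta_{n+1})=F_{n+1}(\zeta_{n+2})+F_{n+1}(\zeta_{n-2})-2F_{n+1}(\bar\zeta)=U_{n+1}^++U_{n+1}^--2U_{n+1}(\bar\zeta).$$
By (10), $\|\nabla\psi(\zeta_{n+1})\|^2\le8\ell(Z_{n+1}+Z_{n+3})$.

At the point $\zeta_{n+1}$, the gradients of $F_{n+2}$, $F_n$ and $F_{n-2}$ are $\gamma_{n+2}$, $\gamma_n+\chi_{n+2}$ and $\gamma_{n-2}+\chi_n+\chi'_n$, respectively. Therefore
$$\gamma_{n+2}-2\gamma_n+\gamma_{n-2}=-\nabla\psi(\zeta_{n+1})-\chi_n-\chi_n'+2\chi_{n+2}+2(\nabla\bar F-\nabla F_n)(\zeta_{n+1}).$$
The last term has norm at most $2\ell\|\bar\zeta-\zeta_n\|=\ell\|s_{n+2}-s_n\|$. We also have $\|\chi_n\|^2\le2\ell Z_n$ by (10), and $\|\chi'_n\|^2\le2\ell Z_n$ by definition. Hence
$$\|\gamma_{n+2}-2\gamma_n+\gamma_{n-2}\|^2\le C\ell\sum_{j=0}^3Z_{n+j}+C\ell^2\|s_{n+2}-s_n\|^2.$$
These indices cover every term of $X$ except $\|\mathsf D^2K_T\|^2$, which is $O(\ell^2m^2)$ when it occurs. So $X\le C\ell\sum_{n\in\mathcal I}Z_n+C\ell^2(Y+m^2)$, and (15) concludes the proof. ∎

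The last lemma says that the increments never grow by more than a constant factor.

**Lemma 5.** *Assume case (i), or case (ii) with $\ell$ small enough in terms of $\beta_i,a_i$. Then $\rho_T\le C\rho_S$ for all $T\ge S\ge1$.*

*Proof.* It suffices to show that $\|\delta_T\|\le C\rho_S$ for $T>S$. Define sequences $w,v$ supported on $S<t\le T$ by solving $\mathsf M_1w_t=d_t$ and $\mathsf M_2v_t=e_t$ recursively on this window. Let $N^2:=\|\mathsf Dw\|^2+\|\mathsf Dv\|^2$. We have $d_T=-\mathsf Dw_{T+1}+a_1\mathsf Dw_T$, and similarly for $e_T$, so $\|\delta_T\|\le2N$.

Apply $\mathsf D$ to (6), take the inner product with $(w_t,v_t)$, and sum over the window. The subgradient terms are non-negative by Lemma 3. Moreover, $\mathsf H_1d_t=\mathsf H_1\mathsf M_1w_t$ for $S+3\le t\le T$. At the first two times of the window, the discrepancy is $O(\rho_S)$ and $\|w_t\|\le2N$. The same holds for the second player. Hence
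$$Q_1(w)+Q_2(v)+J\le C\rho_SN,\qquad J:=\sum_{t=S+1}^T\big(\langle\mathsf DG_t,w_t\rangle+\langle\mathsf DK_t,v_t\rangle\big).\tag{16}$$
The constant in (16) does not depend on $\ell$.

*Case (i).* Here $\mathsf DG_t=Ae_{t-1}$ and $\mathsf DK_t=-A^\top d_t$, so
$$J=\langle w,A(\mathsf M_2\mathsf B-\mathsf M_1^*)v\rangle+\langle w_{S+1},Ae_S\rangle.$$
Lemma 1 and (16) give $cN^2\le C\rho_SN$, and therefore $\|\delta_T\|\le C\rho_S$.

*Case (ii).* In this part, all constants are independent of $\ell$. We use the notation of Lemma 4. On the window, $\|\mathsf DG_t\|$ and $\|\mathsf DK_t\|$ are at most $2\ell m$. We also have
$$d_t-a_1\mathsf Dd_t=w_t-a_1^2\mathsf D^2w_t,\qquad\mathsf Dd_t=\mathsf M_1\mathsf Dw_t,$$
except for errors of norm at most $m$ at $t=S+1$. The same holds for the second player. Thus $Y\le C(N^2+m^2)$, and
$$J=J_0+\sum_{t=S+1}^T\big(a_1^2\langle\mathsf DG_t,\mathsf D^2w_t\rangle+a_2^2\langle\mathsf DK_t,\mathsf D^2v_t\rangle\big)+O(\ell m^2).$$
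Since $\mathsf Dw_S=0$, summation by parts gives
$$\sum_{t=S+1}^T\langle\mathsf DG_t,\mathsf D^2w_t\rangle=\langle\mathsf DG_T,\mathsf Dw_T\rangle-\sum_{t=S+2}^T\langle\mathsf D^2G_t,\mathsf Dw_{t-1}\rangle\ge-2\ell mN-\sqrt X\,N,$$
and likewise for $K$. By Lemma 4 and Young's inequality,
$$J\ge\frac c\ell X-\sqrt X\,N-C\ell(N^2+m^2)\ge-C\ell(N^2+m^2).$$

Now (16) and the first claim of Lemma 1 give $cN^2\le C\rho_SN+C\ell(N^2+m^2)$. For small enough $\ell$, it follows that
$$\|\delta_T\|^2\le C\rho_S^2+\tfrac12\max_{S\le t\le T}\|\delta_t\|^2\qquad\text{for every }T>S.$$
This also holds trivially for $T=S$. Taking the maximum over $S\le T\le T'$ and absorbing the last term gives $\max_{S\le t\le T'}\|\delta_t\|^2\le2C\rho_S^2$ for every $T'$. ∎

## B PROOFS OF THE THEOREMS AND PROPOSITIONS

### B.1 Proof of Prop. 1

In the notation of Lemma 2, convexity and concavity give
$$\Gamma(\omega)\ge\langle\xi,\omega-\omega^\circ\rangle+\tfrac\mu2\|\omega-\omega^\circ\|^2,\tag{17}$$
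where $\mu=0$ except in (G4). Let $E_t:=\Delta_t+\|\delta_t\|^2$, so that $E_0=\Delta_0$. Apply Lemma 2 with $\xi=0$ and with $\omega^\circ$ the projection of $\omega_S$ onto $\Omega^*$. For every $S\ge0$, we obtain
$$\sup_{T\ge S}E_T+\sum_{t>S}\rho_t^2+\mu\sum_{t>S}\Delta_t\le CE_S.\tag{18}$$

**(G1).** The two bounds follow from (7) and from (18) with $S=0$. By Lemma 2 the iterates are bounded, so they have a cluster point $\omega^\infty$. Since $\operatorname{res}(\omega_t)\to0$ and the graph of $V$ is closed, $\omega^\infty\in\Omega^*$. Lemma 2 then gives
$$\sup_{T>S}\|\omega_T-\omega^\infty\|^2\le C\big(\|\omega_S-\omega^\infty\|^2+\|\delta_S\|^2\big).$$
The right side tends to zero along a subsequence, so $\omega_t\to\omega^\infty$.

**(G2) and (G4).** Let $\nu=\sigma^2$ for (G2) and $\nu=\mu$ for (G4), so that $\nu\le1$. For (G2), the iterates stay in the region where (3) holds, by (G1). Thus $\sigma^2\Delta_t\le C\rho_t^2$ by (7). In both cases, (18) gives $\nu\sum_{t>S}E_t\le CE_S$.

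By (18) again, $E_{S+n}\le CE_t$ for $S<t\le S+n$. Hence $E_{S+n}\le C_1E_S/(\nu n)$ for some constant $C_1$. With $n=\lceil2C_1/\nu\rceil$, the quantity $E$ is halved every $n$ steps. Therefore
$$E_t\le C\,2^{-\lfloor t/n\rfloor}\Delta_0\le C(1-c\nu)^t\Delta_0.$$

**(G3).** Let $\omega^*$ be the projection of $\omega_0$ onto $\Omega^*$. By Lemma 2, all iterates lie in a ball of radius $C\sqrt{\Delta_0}$ around $\omega^*$, and so does $\bar\omega_T$. Define
$$\omega^\circ:=(I+V/\sigma)^{-1}\bar\omega_T,\qquad\xi:=\sigma(\bar\omega_T-\omega^\circ)\in V(\omega^\circ).$$
The resolvent is non-expansive and fixes $\omega^*$, so $\omega^\circ$ lies in the same ball. Since $\sigma\le1$, Lemma 2 with $S=0$ and (17) give
$$T\sigma\|\bar\omega_T-\omega^\circ\|^2=\sum_{t=1}^T\langle\xi,\omega_t-\omega^\circ\rangle\le\sum_{t=1}^T\Gamma(\omega_t)\le C\Delta_0.$$
By (3), $\operatorname{dist}(\omega^\circ,\Omega^*)\le\|\xi\|/\sigma=\|\bar\omega_T-\omega^\circ\|$. Hence
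$$\operatorname{dist}(\bar\omega_T,\Omega^*)^2\le4\|\bar\omega_T-\omega^\circ\|^2\le\frac{C\Delta_0}{\sigma T}.$$

**(G5).** By (7), Lemma 5 and (18),
$$T\operatorname{res}(\omega_T)^2\le CT\rho_T^2\le C\sum_{S=1}^T\rho_S^2\le C\Delta_0.\qquad∎$$

### B.2 Proof of Prop. 2

Let $\Theta(z)=\sum_{t\ge0}\theta_tz^t$ and $\Psi(z)=\sum_{t\ge0}\varphi_tz^t$. The recursion and the initialization give
$$(1-z)(1-\beta_1z)\Theta=-sz\Psi,\qquad(1-z)(1-\beta_2z)\Psi=1-\beta_2z+s\Theta.$$
Therefore
$$\Theta(z)=-\frac{sz(1-\beta_2z)}{q(z)},\qquad q(z):=(1-z)^2(1-\beta_1z)(1-\beta_2z)+s^2z.$$
The polynomial $q$ does not vanish at any zero of the numerator, so every zero of $q$ is a pole of $\Theta$.

(i) Here $q(-1)\le0<q(0)$, so $\Theta$ has a pole in $[-1,0)$. If $\theta_t\to0$, then $\Theta$ would be analytic in the open unit disk, with $(1+z)\Theta(z)\to0$ as $z\downarrow-1$. This excludes such a pole. The only fixed point of the method is $0$, so the iterates do not converge.

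(ii) Put $z=e^{-\lambda}$ and $\epsilon:=s/\sqrt{(1-\beta_1)(1-\beta_2)}$. Since $(1-z)^2/z=4\sinh^2(\lambda/2)$, the equation $q(z)=0$ becomes
$$\lambda^2\big(1+\tau\lambda+O(\lambda^2)\big)=-\epsilon^2.$$
Taking an analytic square root and using the inverse function theorem, we find a root $\lambda=i\epsilon+\frac\tau2\epsilon^2+O(\epsilon^3)$. The radius of convergence of $\Theta$ is at most $e^{-\Re\lambda}$. Hence
$$\limsup_{t\to\infty}\Delta_t^{1/t}\ge e^{2\Re\lambda}=1+\tau\epsilon^2+O(\epsilon^3).\qquad∎$$

### B.3 Proof of Thm. 1

The negative statement is Prop. 2(i). For the positive statement, we verify the hypothesis of Prop. 1(i). Let
$$b_i:=-\beta_i,\qquad B:=b_1+b_2\in[\tfrac12,2),\qquad P:=b_1b_2\in[0,B^2/4],\qquad\ell_*^2:=4(1-B+P).$$
Condition (5) reads $\ell<\ell_*$.

First take $a_1=a_2=\frac12$. Then $k(u)=u$, and $r_i$ equals
$$r_i^0(u):=u+2b_i(1+u-u^2).$$
Expanding gives the identity
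$$2r_1^0r_2^0-\ell_*^2u=2(2-u)\big[2Bu(1+u)-u+2P(1+2u-2u^3)\big].$$
On $[0,2]$ we have $1\ge u/2$ and $u^3\le2u^2$, so the bracket is at least
$$u\,\big[2B(1+u)-1+P(5-8u)\big].$$
The last factor is affine in $u$. At $u=0$ it equals $2B-1+5P\ge0$. At $u=2$ it equals
$$6B-1-11P\ge\tfrac14(2-B)(11B-2)\ge0.$$
Consequently,
$$2r_1^0r_2^0\ge\ell_*^2u\quad\text{on }[0,2].\tag{19}$$

*Both momenta are non-zero.* Each $r_i^0$ is concave, with positive endpoint values $2b_i$ and $2(1-b_i)$. So it is positive on $[0,2]$. The strict inequality $\ell^2k<2r^0_1r^0_2$ holds at $u=0$ by positivity, and for $u>0$ by (19).

*One momentum is zero.* The criterion is symmetric in the two indices, so assume $b_2=0$. Then $r_2^0=u$, and (19) gives $2r_1^0\ge\ell_*^2$ on $[0,2]$.

Now take $a_1=\frac{1+\epsilon}2$ and $a_2=\frac{1-\epsilon}2$, with $\epsilon\in(0,1)$. We get
$$r_2=\epsilon+(1-\epsilon)u>0,\qquad k=2\epsilon^2+(1-\epsilon^2)u\le(1+\epsilon)r_2.$$
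As $\epsilon\to0$, $r_1$ tends to $r_1^0$ uniformly on $[0,2]$. For small enough $\epsilon$, we thus have $2r_1>(1+\epsilon)\ell^2$. Then $r_1>0$ and $\ell^2k<2r_1r_2$. ∎

### B.4 Proof of Prop. 3

Let $\mathbf e_0,\mathbf e_1,\mathbf e_2$ be the vertices of the simplex, with indices modulo 3. After relabeling one player's strategies, the rock-paper-scissors matrix satisfies
$$A\mathbf e_j=\mathbf e_j-\mathbf e_{j+1},\qquad A^\top\mathbf e_{j+1}=\mathbf e_{j+1}-\mathbf e_j,\qquad\sigma_{\max}(A)=\sqrt3.$$
Let $b=\frac1{20}$, so that $\eta=1+b$. Condition (5) holds because $3\cdot21^2<4\cdot19^2$.

Start from $\theta_0=\varphi_0=\mathbf e_0$. A vector projects onto a vertex of the simplex when the corresponding coordinate exceeds each of the others by at least $1$. In the first round, each player projects $(1+b)\mathbf e_1-b\,\mathbf e_0$ and obtains $\mathbf e_1$.

Suppose both players have just moved from $\mathbf e_{t-1}$ to $\mathbf e_t$. Each of them in turn then projects
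$$(1+b)\mathbf e_{t+1}+b\,\mathbf e_{t-1}-2b\,\mathbf e_t$$
and obtains $\mathbf e_{t+1}$. By induction, $\theta_t=\varphi_t=\mathbf e_t$ for all $t\ge0$. ∎

### B.5 Proof of Thm. 2

If $\tau\ge0$, Prop. 2(ii) contradicts (G2) for any fixed $c,C$ once $\eta\sigma$ is small enough.

Assume $\tau<0$, and let $\bar a_i:=\frac12-\frac{\beta_i}{1-\beta_i}$. Since $\beta_i>-1$, we have $\bar a_i<1$. Since $\bar a_1+\bar a_2=1-\tau>1$, both numbers are positive. Choose
$$a_i:=\frac{\bar a_i}{1-\tau}\in(0,\bar a_i),$$
so that $a_1+a_2=1$. From (4),
$$r_i(0)=2(1-\beta_i)(\bar a_i-a_i)>0,\qquad r_i(2)=(1+2a_i)(1+\beta_i)>0.$$

If $\beta_i\le0$, then $r_i$ is concave, and hence positive on $[0,2]$.

If $\beta_i>0$, then $\bar a_i>0$ forces $\beta_i<\frac13$, and we have $a_i<\bar a_i<\frac12$. The coefficient of $u$ in $r_i$ is $2a_i(1-2\beta_i)+2\beta_i(1-2a_i)>0$, and the coefficient of $u^2$ is also positive. So $r_i$ is again positive on $[0,2]$.

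Prop. 1(ii) now gives (G1)–(G5) for all small enough $\ell$.

Finally, if $\beta_1=\beta_2=\beta<0$, then $a_1=a_2=\frac12$ and $\min r_i=2\min\{|\beta|,1-|\beta|\}$. The condition $\frac52\ell<\min r_i$ of Prop. 1(ii) is the stated range. ∎
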